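\documentclass{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tle}{T_{\leq}}
\newcommand{\Teq}{T_{=}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\conv}{conv}

\title{\bf\Large A DIMENSION FREE BOUND FOR EXACT TIME CONTROL AND SYNCHRONIZATION OF QUANTUM SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we compare two worst case times for a controllable right invariant system on $SU(n)$: the time $\Tle$ within which every evolution can be performed, and the time $\Teq$ after which every evolution can be performed at any prescribed instant. We prove that $\Teq\leq 7\,\Tle$ for every $n$, every drift and every set of admissible control values. The same holds on every compact connected simple Lie group. For large $n$, the constant $7$ can be replaced by $5$. The best constant is $2$ for $n=2$, and it is strictly larger than $2$ for each $n\geq3$. Consequently, any number of controllable finite level quantum systems with independent controls can be driven together to arbitrary final conditions at any time greater than seven times the worst case time of the slowest one.
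\end{abstract}

\section{Introduction}

In \cite{AD2}, Albertini and D'Alessandro studied the problem of driving $N$ quantum systems, each with its own controls, to given final conditions \emph{at the same instant} and in minimum time. This is needed whenever gates are executed in parallel. The difficulty is that a system with drift cannot stop and wait for the others. A gate which is available at one time may be unavailable at a later time, and one has to find an instant which suits all the systems. Building on \cite{AD1}, \cite{Rom}, they solved the problem for qubits with a bounded control orthogonal to the drift, by computing the set $\R(T)$ of the evolutions reachable at exactly time $T$. The search for a common instant is confined to a known interval because, in that model, $\R(T)$ is the whole group after an explicit time. Two spins driven by a common field were treated in \cite{RD}, \cite{Ji}.

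For a general $n$ level system, no such computation of $\R(T)$ is available. The question behind \cite{AD2} can still be asked: \emph{how much time does synchronization cost?} Let $\Tle$ be the minimum time of the slowest gate, and let $\Teq$ be the time after which $\R(T)$ is the whole group. The first is the worst case time for one system. The second, as we shall see, is the worst case time for the simultaneous control of arbitrarily many copies of it. A classical theorem of Jurdjevic and Sussmann \cite{JS} states that both are finite for a controllable system on a compact semisimple Lie group (see \cite{Jouan} for other compact manifolds). This theorem is qualitative. Later work gives estimates of worst case times for various classes of systems, in terms of the drift and of the control Hamiltonians (see, e.g., \cite{AC}, \cite{JLB}, \cite{CM}). We are not aware of a general comparison between the two times.

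The goal of this paper is to show that they agree up to a universal factor. For every controllable right invariant system on $SU(n)$, or on any other compact connected simple Lie group,
\begin{equation}\label{main}
\Tle\ \leq\ \Teq\ \leq\ 7\,\Tle .
\end{equation}
The drift, the number of controls and the constraint on their values are arbitrary. We also study the best constant $\kappa_n$ which can replace $7$ on $SU(n)$, and prove
\[
\kappa_2=2,\qquad 2<\kappa_n\leq\min\{n,7\}\ \text{ for } n\geq3,\qquad \kappa_n\leq5\ \text{ for all large } n .
\]
The model of \cite{AD2}, in the limit of weak controls, turns out to be the worst possible qubit. We do not determine the exact value of $\kappa_n$ for $n\geq3$.

The bound $\kappa_n\leq n$ is elementary. It follows from the refocusing idea of spin echoes and dynamical decoupling \cite{Hahn}, \cite{VKL}, and that method cannot give a constant independent of $n$. To prove (\ref{main}) we do not cancel the drift. We perform seven random gates, let the system drift until the prescribed time, and show that the law of the outcome has a positive density on the whole group. The estimate adapts the quasirandomness argument of Gowers \cite{Gow} and Nikolov and Pyber \cite{NP} (see \cite{EKLM} for compact Lie groups). That argument concerns products of sets of large measure, and here we have no a priori lower bound for the measure of $\R(T)$. The new observation is that, on each eigenspace of the drift, the unknown durations of the gates enter only through scalar phases.

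The paper is organized in four further sections. Section \ref{problem} states the problem and reviews the model of \cite{AD2}. Section \ref{reach} proves the upper bounds. Section \ref{lower} constructs, for each $n\geq3$, a system for which the factor $2$ is not enough. Section \ref{synchro} applies these results to $N$ systems with independent controls, and gives a bound of order $\log N$ when the controls are shared. An estimate on the dimensions of representations is proved in the appendix.

\section{The exact time control problem}\label{problem}

Let $G$ be a compact connected matrix Lie group with semisimple Lie algebra $\g$. We call $G$ \emph{simple} if $\g$ is simple. The Haar measure $dX$ has total mass one. Given a set $\Omega\subseteq\g$, we consider the system
\begin{equation}\label{sys}
\dot X=\Xi(t)X,\qquad X(0)=\one,\qquad \Xi(t)\in\Omega,
\end{equation}
where the control $\Xi$ is bounded and measurable. The Schr\"odinger operator equation of an $n$ level system is the case $G=SU(n)$, $\Omega=\{A+\sum_j u_jB_j : u\in\mathcal U\}$, with $\mathcal U$ any set of control values. We always assume that the system is \emph{controllable}, that is, that $\Omega$ generates $\g$ as a Lie algebra. The set $\Omega$ need not be bounded, convex or symmetric.

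Let $\R(T)$ be the set of the values $X(T)$ of the solutions of (\ref{sys}), and let $\R(\leq T):=\bigcup_{0\leq t\leq T}\R(t)$. We define
\[
\Tle:=\inf\{T : \R(\leq T)=G\},\qquad \Teq:=\inf\{T : \R(T)=G\}.
\]
We denote by $\kappa(G)$ the smallest constant such that $\Teq\leq\kappa(G)\Tle$ for all controllable systems on $G$, and set $\kappa_n:=\kappa(SU(n))$.

Fix any $A\in\Omega$ and call it the \emph{drift}. For $s,t\geq0$, right invariance gives
\begin{equation}\label{semi}
\R(s)\R(t)=\R(s+t),\qquad e^{At}\in\R(t).
\end{equation}
In particular $\R(t)=G$ for all $t>\Teq$. It also follows that the sets $\R_U(t):=e^{-At}\R(t)$, which are the reachable sets in the interaction picture, increase with $t$. Thus $\Teq$ is the worst case minimum time when gates are specified in the frame rotating with the drift, while $\Tle$ is the same quantity in the laboratory frame.

The following standard fact allows us to pass from dense sets to exact statements.

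\begin{lemma}\label{access}
For $0\leq T<t$, the interior of $\R(t)$ contains a translate of the closure $\overline{\R(T)}$. In particular, if $\R(T)$ is dense in $G$, then $\Teq\leq T$.
\end{lemma}

\begin{proof}
We use the strong accessibility theorem of \cite{SJ}. For (\ref{sys}), it states that $\R(\epsilon)$ has nonempty interior for all $\epsilon>0$, provided that $\g$ is spanned by the differences of elements of $\Omega$ together with the derived algebra of the Lie algebra generated by $\Omega$. This holds because $[\g,\g]=\g$. If $O\subseteq\R(t-T)$ is open and nonempty, then $O\,\overline{\R(T)}=O\,\R(T)$ is an open subset of $\R(t)$.
\end{proof}

\begin{example}\label{qubit}
After scaling the time, the model of \cite{AD2} is
\[
\dot X=i(\sigma_z+u_x\sigma_x+u_y\sigma_y)X,\qquad u_x^2+u_y^2\leq\gamma^2,
\]
where $\sigma_{x,y,z}$ are the Pauli matrices. With $A=i\sigma_z$, the sets $\R_U(t)$ are the reachable sets of the same equation without the term $\sigma_z$. Their description in \cite[Theorem 1]{AD2} gives $\Teq=\pi/\gamma$. On the other hand, every element of $SU(2)$ can be written as $e^{is\sigma_z}e^{i\theta(\cos\phi\,\sigma_x+\sin\phi\,\sigma_y)}$ with $0\leq\theta\leq\pi/2$. The second factor is in $\R_U(t)$ for all $t\geq\frac{\pi}{2\gamma}$, and $s$ matters only modulo $2\pi$. Hence $\Tle\leq\frac{\pi}{2\gamma}+2\pi$. Letting $\gamma\to0$, we obtain $\kappa_2\geq2$.
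\end{example}

\section{Growth of the reachable sets}\label{reach}

\subsection{General method}

There are two ways of using up a given amount of spare time. The first is to refocus the drift.

\begin{proposition}\label{echo}
Assume that the Weyl group of $G$ contains an element of order $k$ with no nonzero fixed vector in the Cartan subalgebra. If $\R(\leq T)=G$, then $\R(kT)=G$.
\end{proposition}

\begin{proof}
Choose a Cartan subalgebra containing $A$, and let $W\in G$ represent the given element. The matrices $W^jAW^{-j}$, $0\leq j<k$, commute. Their sum is fixed by $W$, so it is zero. Hence, for all $s\geq0$,
\begin{equation}\label{refocus}
(e^{As}W)^{k-1}e^{As}=\exp\Big(s\sum_{j=0}^{k-1}W^jAW^{-j}\Big)W^{k-1}=W^{k-1}.
\end{equation}
Since $W\in\R(\leq T)$, this shows that $W^{k-1}\in\R(t)$ for every $t\geq(k-1)T$. Given $X_f\in G$, there is $b\leq T$ with $W^{1-k}X_f\in\R(b)$. Then $X_f\in\R(kT-b)\R(b)=\R(kT)$.
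\end{proof}

\begin{remark}
For $SU(n)$ we can take a cyclic permutation of the eigenvectors of $A$, with $k=n$. In general, fewer than $n$ conjugates of the drift cannot cancel. Indeed, let $A=i(nP-\one)$, with $P$ a projection of rank one. If a convex combination of $k$ conjugates of $A$ is zero, then $\one$ is a linear combination of $k$ matrices of rank one, so $k\geq n$.
\end{remark}

The second way removes the dependence on $n$. Define
\[
Z_G(s):=\sum_{\rho\neq1}d_\rho^{-s}\in(0,+\infty],
\]
where $\rho$ runs over the classes of nontrivial irreducible unitary representations of $G$, and $d_\rho$ is the dimension of $\rho$. The function $1+Z_G$ is known as the Witten zeta function of $G$.

\begin{proposition}\label{mixing}
Assume that the closure $E$ of $\R(\leq T)$ has measure $p>0$, and let $k\geq2$ be an integer.
\begin{enumerate}
\item If $Z_G(\frac k2-2)<p^{k/2}$, then $\R(kT)$ is dense in $G$.
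\item The measure of $\overline{\R(kT)}$ is at least $\big(1+p^{-k}Z_G(k-2)\big)^{-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C$ be the closure in $G\times[0,T]$ of $\{(X,t) : t\leq T,\ X\in\R(t)\}$. It is compact, and its projection on $G$ is $E$. For $X\in E$, define the \emph{spare time}
\[
\sigma(X):=T-\min\{t : (X,t)\in C\}\geq0 .
\]
This function is upper semicontinuous, hence measurable. Let $X_1,\ldots,X_k$ be independent and uniformly distributed in $E$, and set
\begin{equation}\label{defY}
Y:=X_1X_2\cdots X_k\,e^{A(\sigma(X_1)+\cdots+\sigma(X_k))}.
\end{equation}
Each pair $(X_j,T-\sigma(X_j))$ is a limit of pairs $(X_j',t_j')$ with $X_j'\in\R(t_j')$ and $t_j'\leq T$. By (\ref{semi}), $X_1'\cdots X_k'e^{A(kT-t_1'-\cdots-t_k')}\in\R(kT)$. Therefore $Y$ takes all its values in $\overline{\R(kT)}$.

We compute the Fourier coefficients $M_\rho:=\mathbb E[\rho(Y)]$ of the law of $Y$. Write the spectral decomposition
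\[
\rho(e^{As})=\sum_a e^{ias}P_a,
\]
where the $P_a$ are mutually orthogonal projections and $a$ runs over at most $d_\rho$ real numbers. From (\ref{defY}),
\[
\rho(Y)P_a=\big(e^{ia\sigma(X_1)}\rho(X_1)\big)\cdots\big(e^{ia\sigma(X_k)}\rho(X_k)\big)P_a .
\]
The $k$ factors in parentheses are independent and have the same law. Hence
\begin{equation}\label{factor}
M_\rho=\sum_aF_\rho(a)^kP_a,\qquad F_\rho(a):=\frac1p\int_Ee^{ia\sigma(X)}\rho(X)\,dX .
\end{equation}
The functions $\sqrt{d_\rho}\,\rho_{ij}$ are orthonormal in $L^2(G)$. The function equal to $p^{-1}e^{ia\sigma}$ on $E$ and to zero elsewhere has squared norm $1/p$, whatever $a$ and $\sigma$ are. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, Bessel's inequality gives
\begin{equation}\label{bessel}
\|F_\rho(a)\|_2\leq(p\,d_\rho)^{-1/2}.
\end{equation}

To prove the first statement, notice that $|\Tr(F^kB)|\leq\|F\|_2^k$ if $k\geq2$ and $B$ has operator norm at most one. By (\ref{factor}) and (\ref{bessel}), for every $X\in G$,
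\[
d_\rho\big|\Tr\big(M_\rho\,\rho(X)^\dagger\big)\big|\leq d_\rho^2\,(p\,d_\rho)^{-k/2}.
\]
So the series
\[
f(X):=1+\sum_{\rho\neq1}d_\rho\Tr\big(M_\rho\,\rho(X)^\dagger\big)
\]
converges uniformly, and $|f-1|\leq p^{-k/2}Z_G(\frac k2-2)<1$. By the orthogonality relations, $\int f(X)\rho(X)\,dX=M_\rho$ for all $\rho$. By the Peter--Weyl theorem, $f\,dX$ is then the law of $Y$. Since $f$ never vanishes, the support of this law is $G$, and $\overline{\R(kT)}=G$.

For the second statement we may assume $Z_G(k-2)<\infty$. The terms of the sum in (\ref{factor}) are orthogonal for the Hilbert--Schmidt product, so $\|M_\rho\|_2^2\leq d_\rho(p\,d_\rho)^{-k}$. By Plancherel's theorem, $Y$ has a density $f\in L^2(G)$, and
\[
\int f^2\,dX=1+\sum_{\rho\neq1}d_\rho\|M_\rho\|_2^2\leq1+p^{-k}Z_G(k-2).
\]
This density has integral one and vanishes almost everywhere outside $\overline{\R(kT)}$. The Cauchy--Schwarz inequality concludes the proof.
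\end{proof}

The minimum time function is already discontinuous for a single qubit \cite[Section 3]{AD2}. It is therefore important that (\ref{bessel}) requires no regularity of $\sigma$ beyond measurability, and no bound on the frequencies $a$.

\subsection{Reachable sets for systems on simple groups}

We can now state the main result.

\begin{theorem}\label{upper}
Consider a controllable system (\ref{sys}).
\begin{enumerate}
\item If $G$ is simple, then $\Teq\leq7\,\Tle$. More precisely, $\kappa(G)\leq\min\{n,7\}$ if $\g\cong su(n)$, and $\kappa(G)\leq4$ for all the other simple groups.
\item For every $p>0$ there is $n_0$, depending only on $p$, with the following property. If $G=SU(n)$ with $n\geq n_0$, and the closure of $\R(\leq T)$ has measure at least $p$, then $\R(t)=SU(n)$ for all $t>5T$. In particular, $\kappa_n\leq5$ for all large $n$.
\item There is a sequence $\epsilon_n\to0$, independent of the system, such that for $G=SU(n)$ and $t>3\,\Tle$ the interior of $\R(t)$ has measure at least $1-\epsilon_n$.
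\end{enumerate}
\end{theorem}

For instance, suppose that one percent of the gates of a system with sufficiently many levels can be performed in time at most $T$. By the second statement, every gate can then be performed in every prescribed time greater than $5T$.

The proof uses the following estimates for $Z_n:=Z_{SU(n)}$, which are established in the appendix.

\begin{lemma}\label{zeta}
\mbox{}
\begin{enumerate}
\item $Z_n(3/2)<1$ for all $n\geq8$.
\item $\lim_{n\to\infty}Z_n(s)=0$ for every $s>0$.
\item $Z_n(s)\leq2^{4-s}$ for all $n\geq2$ and $s\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{upper}]
We first apply Proposition \ref{echo}, with any $T>\Tle$, to the following elements of the Weyl group. None of them has a nonzero fixed vector.
\begin{itemize}
\item For $su(n)$, an $n$-cycle. It has order $n$.
\item For $B_r$, $C_r$, $G_2$, $F_4$, $E_7$, $E_8$, and $D_r$ with $r$ even, the element $-1$. It has order $2$.
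\item For $E_6$, the product of the Coxeter elements of the three factors of a root subsystem $A_2\times A_2\times A_2$. It has order $3$.
\item For $D_r$ with $r$ odd, the map $(x_1,\ldots,x_r)\mapsto(-x_2,x_1,-x_3,\ldots,-x_r)$. It changes an even number of signs and has order $4$.
\end{itemize}
It remains to consider $\g\cong su(n)$ with $n\geq8$. Then $G$ is a quotient of $SU(n)$, so $Z_G(3/2)\leq Z_n(3/2)<1$. Proposition \ref{mixing}, with $p=1$ and $k=7$, shows that $\R(7T)$ is dense for every $T>\Tle$. Lemma \ref{access} gives $\Teq\leq7\,\Tle$.

For the second statement, choose $n_0$ such that $Z_n(1/2)<p^{5/2}$ for $n\geq n_0$, and argue in the same way with $k=5$. For the third, use the second part of Proposition \ref{mixing} with $p=1$, $k=3$ and $\Tle<T<t/3$, followed by Lemma \ref{access}. We can take $\epsilon_n=\min\{1,Z_n(1)\}$.
\end{proof}

\section{Systems for which the factor two is not enough}\label{lower}

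Example \ref{qubit} and Theorem \ref{upper} give $\kappa_2=2$. The bound $2$ also holds whenever $-1$ is in the Weyl group, so one may expect it to hold in general. This is not the case.

\begin{theorem}\label{strict}
We have $\kappa_2=2$ and $\kappa_n>2$ for every $n\geq3$. In fact, for every $n\geq3$ there is a controllable system on $SU(n)$, with $\Omega$ compact and convex, such that $\Teq>2\,\Tle$.
\end{theorem}

We start by running the passage to the interaction picture of \cite[Section 4]{AD2} in reverse, adding a fast drift to a system which has none.

\begin{lemma}\label{fast}
Let $H\subseteq G$ be a torus, and let $\Omega_0\subseteq\g$ be a neighborhood of $0$ invariant under conjugation by $H$. Assume that its reachable sets $\R_0(t)$ satisfy $H\R_0(1)=G$. Choose $B$ such that $\{e^{Bs} : s\in\mathbb R\}$ is dense in $H$. Then the systems $\Omega_\omega:=\omega B+\Omega_0$, $\omega\geq0$, all have the same time $\Teq$, while their times $\Tle$ satisfy $\limsup_{\omega\to\infty}\Tle\leq1$.
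\end{lemma}

\begin{proof}
The change of variables $U=e^{-\omega Bt}X$ and the invariance of $\Omega_0$ give $\R_\omega(t)=e^{\omega Bt}\R_0(t)$. This proves the first claim.

The sets $\R_0(t)$ increase with $t$, and $\R_0(\epsilon)$ is a neighborhood of $\one$ for each $\epsilon>0$. By compactness, the sets $e^{Bs}\R_0(\epsilon)$ cover $H$ as $s$ runs over some interval of finite length $L$. By translation in $H$, this is true for every interval of length $L$. So, for $\omega\geq L/\epsilon$,
\[
G=H\R_0(1)\subseteq\bigcup_{1+\epsilon\leq t\leq1+2\epsilon}e^{\omega Bt}\R_0(1+\epsilon)\subseteq\R_\omega(\leq1+2\epsilon).\qedhere
\]
\end{proof}

In the rest of this section $G=SU(n)$ with $n\geq3$, and $\|\cdot\|$ is the operator norm. We look for $H$ and $\Omega_0$ as in Lemma \ref{fast}, with $\Teq>2$. Set
\[
m:=\frac{\pi(n-1)}n,\qquad \mathcal K:=\{K : K=K^\dagger,\ \Tr K=0,\ K\leq m\one\}.
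\]
The set $i\mathcal K$ is a compact convex neighborhood of $0$ in $su(n)$, and $\Omega_0$ will be a subset of it. The difficult final condition will be $e^{2im}\one\in SU(n)$. The next lemma shows that only special controls with values in $i\mathcal K$ reach it at time $2$. It uses the monotone motion of eigenvalues along positive paths, a classical device (cf. \cite{Bott}).

\begin{lemma}\label{loop}
Let $\dot X=iK(t)X$, $X(0)=\one$, with $K(t)\in\mathcal K$. If $X(2)=e^{2im}\one$, then there is a unit vector $v$ such that $K(t)v=mv$ for almost every $t\in[0,2]$.
\end{lemma}

\begin{proof}
Let $Q(t):=m\one-K(t)\geq0$, so that $\Tr Q(t)=\pi(n-1)$. For real $\lambda$, let $Y_\lambda$ solve $\dot Y_\lambda=-i\lambda QY_\lambda$, $Y_\lambda(0)=\one$, and put $V(\lambda):=Y_\lambda(2)$. This is an analytic family of unitary matrices. Since $Y_1(t)=e^{-imt}X(t)$, we have $V(0)=V(1)=\one$. Moreover,
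\[
\det V(\lambda)=e^{-2\pi i(n-1)\lambda},\qquad iV^\dagger\frac{dV}{d\lambda}=\int_0^2Y_\lambda^\dagger QY_\lambda\,dt=:P(\lambda)\geq0 .
\]
By Rellich's theorem, an analytic family of unitary matrices in one real parameter has analytic eigenvalues and analytic orthonormal eigenvectors.\footnote{See \cite[Chapter II, Section 6]{Kato}. The unitary case reduces locally to the Hermitian one by a Cayley transform.} Write them as $e^{-i\psi_j(\lambda)}$ and $u_j(\lambda)$, with $\psi_j(0)=0$. Then $\psi_j'=u_j^\dagger Pu_j\geq0$. The $n$ numbers $\psi_j(1)$ are nonnegative multiples of $2\pi$ with sum $2\pi(n-1)$, so one of them is zero. The corresponding $\psi_j$ vanishes on $[0,1]$. With $v:=u_j(0)$, we get $0=\psi_j'(0)=\int_0^2v^\dagger Q(t)v\,dt$. Hence $Q(t)v=0$ almost everywhere.
\end{proof}

Next we describe the constant controls which reach a given $X\in SU(n)$ at time $1$, up to a scalar factor. Let $v_1,\ldots,v_n$ be orthonormal eigenvectors of $X$, with eigenvalues $e^{i\theta_j}$, where $\theta_1\leq\cdots\leq\theta_n\leq\theta_1+2\pi$. Extend the indices to all integers by $v_{j+n}=v_j$ and $\theta_{j+n}=\theta_j+2\pi$. Define
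\[
\bar\theta_j:=\frac1n\sum_{l=0}^{n-1}\theta_{j-l},\qquad K_j(X):=\sum_{l=0}^{n-1}(\theta_{j-l}-\bar\theta_j)\,v_{j-l}v_{j-l}^\dagger .
\]
The matrix $K_j(X)$ is Hermitian and traceless, and
\begin{equation}\label{logs}
X=e^{i\bar\theta_j}e^{iK_j(X)},\qquad e^{i\bar\theta_j}\one\in SU(n).
\end{equation}
Its largest eigenvalue is $m_j:=\theta_j-\bar\theta_j$. Since $\sum_{j=1}^n(\theta_j-\theta_{j-l})=2\pi l$, the average of $m_1,\ldots,m_n$ is $m$. Also, $m_{j+1}-m_j=\theta_{j+1}-\theta_j-2\pi/n$. Therefore
\begin{equation}\label{phi}
\varphi(X):=\min_jm_j\leq m,
\end{equation}
with equality if and only if the eigenvalues of $X$ are equally spaced on the unit circle. The function $\varphi$ depends only on the spectrum of $X$ and is continuous.

If the spectrum of $X$ is simple, then $K_j(X)$ is determined by $X$ and by the line $\mathbb Cv_j$, which is its eigenspace for the eigenvalue $m_j$. It does not change if $X$ is multiplied by a scalar and this line is kept fixed. Among matrices with simple spectrum, the set $\{K_1(X),\ldots,K_n(X)\}$ depends continuously on $X$.

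We now choose the torus. For a vector $v$ with nonzero entries, let
\[
\chi(v):=v(1)^2\,v(2)\,v(3)^{-3},
\]
where $v(i)$ is the $i$-th entry. This number is unchanged when $v$ is multiplied by a scalar. Applied to the diagonal entries, the same formula defines a character $\chi$ of the diagonal subgroup $\mathbb T$ of $SU(n)$. Let $H$ be its kernel. It contains the scalar matrices of $SU(n)$. Since $\chi(\diag(z,z^{-1},1,\ldots,1))=z$, we have $\mathbb T\cong H\times U(1)$. Hence $H$ is connected, and it is a torus of codimension one in $\mathbb T$.

\begin{lemma}\label{special}
There is a compact set $\mathcal M\subseteq SU(n)$ of matrices with equally spaced eigenvalues, invariant under conjugation by $H$, with the following properties.
\begin{enumerate}
\item If $\varphi(hX)=m$ for all $h\in H$, then $X\in H\mathcal M$.
\item Two distinct elements of $\mathcal S:=\{K_j(X) : X\in\mathcal M,\ 1\leq j\leq n\}$ have no common eigenvector for the eigenvalue $m$.
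\end{enumerate}
\end{lemma}

\begin{proof}
For each $n$-cycle $w$, choose $X_w\in SU(n)$ with \emph{pattern} $w$, that is, with nonzero entries exactly in the positions $(w(i),i)$. Its eigenvalues are equally spaced, and the entries of each of its eigenvectors have equal moduli. The values of $\chi$ on these eigenvectors form a finite subset $\Gamma_w$ of the unit circle. Conjugating $X_w$ by $D\in\mathbb T$ multiplies $\Gamma_w$ by $\chi(D)$, which is an arbitrary phase. We can therefore choose the $X_w$ so that the sets $\Gamma_w$ are pairwise disjoint. Define
\[
\mathcal M:=\{hX_wh^{-1} : h\in H,\ w\text{ an $n$-cycle}\}.
\]

1. Assume that $hX$ has equally spaced eigenvalues for all $h=\diag(h_1,\ldots,h_n)\in H$. Its characteristic polynomial then has the form $\lambda^n-c$, so
\[
\sum_{|I|=j}h_I\det X_I=0,\qquad 0<j<n .
\]
Here $X_I$ is the principal submatrix with indices in $I$, and $h_I:=\prod_{i\in I}h_i$. For fixed $j$, the characters $h_I$ of $H$ are distinct. Indeed, if $h_I/h_J$ is trivial on $H$, then it is a power of $\chi$ on $\mathbb T$. So the indicator vectors of $I$ and $J$ differ by $q(2,1,-3,0,\ldots,0)+q'(1,\ldots,1)$, with $q,q'$ integers. Summing the entries gives $q'=0$, and the third entry gives $q=0$. Distinct characters are linearly independent, so all the proper principal minors of $X$ vanish.

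Consider the directed graph with an arc from $i$ to $j$ whenever $X_{ji}\neq0$. It has a cycle, because $\det X\neq0$. Let $I$ be the vertex set of a shortest cycle, where loops count as cycles of length one. Any further arc between vertices of $I$ would give a shorter cycle. Thus $X_I$ has exactly one nonzero entry in each row and column, and $\det X_I\neq0$. It follows that $I=\{1,\ldots,n\}$ and that $X\in\mathbb TX_w$ for some $n$-cycle $w$.

The torus $X_wHX_w^{-1}$ is the kernel of the character whose exponents are those of $\chi$ permuted by $w$. This character is not $\chi$, because the exponent $2$ is moved. It is not $\chi^{-1}$, because no exponent equals $3$. So $H$ and $X_wHX_w^{-1}$ are distinct tori of codimension one, and their product is $\mathbb T$. Hence $X\in HX_wH\subseteq H\mathcal M$.

2. Let $K_j(X)$ and $K_{j'}(X')$, with $X,X'\in\mathcal M$, have a common eigenvector $v$ for the eigenvalue $m$. Then $v$ is an eigenvector of both $X$ and $X'$. If $w$ and $w'$ are their patterns, we have $\chi(v)\in\Gamma_w\cap\Gamma_{w'}$, so $w=w'$. The matrix $X^{-1}X'$ is then diagonal. It has the eigenvector $v$, which has no zero entries, so it is scalar. Therefore $K_j(X)=K_{j'}(X')$.
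\end{proof}

\begin{proof}[Proof of Theorem \ref{strict}]
Only the case $n\geq3$ remains. We shrink $\mathcal K$ slightly, except near $\mathcal S$.

The set $\mathcal S$ is compact and invariant under conjugation by $H$. Its elements have eigenvalues $m-2\pi l/n$, $0\leq l<n$. Since $n\geq3$,
\begin{equation}\label{eta}
\|e^{2iS}-e^{2im}\one\|\geq\eta:=|e^{4\pi i/n}-1|>0\qquad\text{for all }S\in\mathcal S .
\end{equation}
For $\delta>0$ and a unit vector $v$, let
\[
\mathcal N_\delta:=\{K\in\mathcal K : \operatorname{dist}(K,\mathcal S)\leq\delta\},\qquad \mathcal N_\delta(v):=\{K\in\mathcal N_\delta : Kv=mv\}.
\]
As $\delta\to0$, the diameter of $\mathcal N_\delta(v)$ tends to zero uniformly in $v$. Otherwise, taking limits of subsequences would give two distinct elements of $\mathcal S$ with a common eigenvector for the eigenvalue $m$, contrary to Lemma \ref{special}. Fix $\delta$ so small that each nonempty $\mathcal N_\delta(v)$ lies within distance $\eta/4$ of a single element of $\mathcal S$. For $0<r<1$, define
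\[
\Omega_0:=i\conv\big(\mathcal N_\delta\cup r\mathcal K\big).
\]
This is a compact convex neighborhood of $0$, invariant under conjugation by $H$.

We claim that $H\R_0(1)=G$ if $r$ is close enough to $1$. Let $O$ be an open neighborhood of $\mathcal M$ in which the spectrum is simple and all the $K_j(X)$ are within distance $\delta$ of $\mathcal S$. For $X\in O$, one of the $K_j(X)$ belongs to $\mathcal K$ by (\ref{phi}), and therefore to $\mathcal N_\delta$. By (\ref{logs}), $X\in H\R_0(1)$. Thus $HO\subseteq H\R_0(1)$. The complement of $HO$ is compact, and on it the continuous function $\min_{h\in H}\varphi(hX)$ is less than $m$, by Lemma \ref{special}. Choose $r<1$ so that this function is at most $rm$ there. For each $X\notin HO$, some $K_j(hX)$ with $h\in H$ then belongs to $r\mathcal K$, and again $X\in H\R_0(1)$.

We claim next that $e^{2im}\one\notin\R_0(2)$. Suppose that a control $iK(t)\in\Omega_0$ reaches this point at time $2$, and let $v$ be given by Lemma \ref{loop}. The linear function $K\mapsto v^\dagger Kv$ is at most $rm<m$ on $r\mathcal K$. On $\mathcal N_\delta$ it is at most $m$, with equality only on $\mathcal N_\delta(v)$. Hence $K(t)\in\conv\mathcal N_\delta(v)$ almost everywhere, and $\|K(t)-S\|\leq\eta/4$ for one fixed $S\in\mathcal S$. It follows that
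\[
\|e^{2im}\one-e^{2iS}\|\leq\int_0^2\|K(t)-S\|\,dt\leq\frac\eta2,
\]
which contradicts (\ref{eta}).

Since $\Omega_0$ is compact and convex, $\R_0(2)$ is compact by Filippov's theorem (see \cite{AS}). Every point of $\R_0(2+s)$ is within distance $s\max_{\Xi\in\Omega_0}\|\Xi\|$ of $\R_0(2)$. So $e^{2im}\one\notin\R_0(2+s)$ for small $s>0$, and $\Teq>2$ for $\Omega_0$. By Lemma \ref{fast}, the system $\Omega_\omega$ satisfies $\Teq>2\,\Tle$ for large $\omega$. It is controllable because $\Omega_\omega$ has nonempty interior.
\end{proof}

\section{The synchronization problem for $N$ quantum systems}\label{synchro}

Consider $N$ controllable systems (\ref{sys}) on $SU(n_1),\ldots,SU(n_N)$, with independent controls and reachable sets $\R_1(t),\ldots,\R_N(t)$. For final conditions $X_{f,1},\ldots,X_{f,N}$, the minimum time of simultaneous control is
\[
T_{sync}:=\inf\{t : X_{f,j}\in\R_j(t)\text{ for all }j\}.
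\]
Let $T^*$ be the largest of the times $\Tle$ of the $N$ systems. This is the worst case time when the systems are not required to finish together.

\begin{theorem}\label{independent}
For $N$ controllable systems with independent controls, arbitrary final conditions can be reached simultaneously at every time $t>(\max_j\kappa_{n_j})\,T^*$. In particular, for all $N$ and all $n_1,\ldots,n_N$,
\[
T^*\ \leq\ \sup_{X_{f,1},\ldots,X_{f,N}}T_{sync}\ \leq\ 7\,T^* .
\]
The smallest constant which can replace $7$ for all finite families of $n$ level systems is exactly $\kappa_n$. It equals $2$ for qubits and exceeds $2$ for $n\geq3$.
\end{theorem}

\begin{proof}
The first statement holds because $\R_j(t)=SU(n_j)$ for all $j$ at such times. The upper bound then follows from Theorem \ref{upper}. The lower bound holds because $T_{sync}$ is at least the minimum time of each system.

For the last statement, take any controllable system on $SU(n)$ and any $0\leq T<\Teq$. It is enough to find final conditions for finitely many copies of it such that $T_{sync}\geq T$. Choose $T'$ with $T<T'<\Teq$. By Lemma \ref{access}, there is $Y\notin\overline{\R(T')}$. For $s\in[0,T]$, let $X_s:=e^{A(s-T')}Y$. If $X_s\in\R(t)$ with $t\leq T$, then $e^{A(s-t)}Y\in\R(T')$ by (\ref{semi}). This is impossible for $t$ in a neighborhood of $s$. Finitely many of these neighborhoods cover $[0,T]$, and the corresponding matrices $X_s$ have no common arrival time in $[0,T]$.
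\end{proof}

The search for the optimal common time, carried out for qubits in \cite[Section 5]{AD2}, is thus always confined to the interval $[0,7T^*]$.

The method also applies when the systems share some or all of their controls. They then form one system (\ref{sys}) on a product of groups, where $\Omega$ need not be a product. In this case controllability and the time $\Tle$ refer to the joint system.

\begin{theorem}\label{shared}
For $G=SU(n_1)\times\cdots\times SU(n_N)$, with all $n_j\geq2$,
\[
\kappa(G)\leq14+2\lceil\log_2N\rceil .
\]
Moreover, $\kappa(SU(n)^N)\leq n$ and $\kappa(SU(2)^N)=2$ for every $N$.
\end{theorem}

\begin{proof}
The irreducible representations of $G$ are the tensor products of those of the factors. For $s=5+\lceil\log_2N\rceil$, Lemma \ref{zeta} gives
\[
1+Z_G(s)=\prod_{j=1}^N\big(1+Z_{n_j}(s)\big)\leq\exp(N2^{4-s})\leq e^{1/2}<2 .
\]
Apply Proposition \ref{mixing} with $p=1$ and $k=2s+4$, and then Lemma \ref{access}. For $SU(n)^N$, apply Proposition \ref{echo} with an $n$-cycle in each factor. Finally, the inequality $\kappa(SU(2)^N)\geq2$ follows by taking Example \ref{qubit} on the first factor and independent unconstrained controls in $su(2)$ on the others.
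\end{proof}

We do not know whether the dependence on $N$ in the first bound of Theorem \ref{shared} can be removed.

The proof of the bound $7$ shows that suitable controls exist, but it does not construct them. In low dimensions, (\ref{refocus}) gives an explicit design for independent controls, which we record below. If the controls in step 2 are time optimal, the total time is at most $(\max_jn_j)\,T^*$. For qubits this is $2T^*$, and by Theorem \ref{independent} no procedure can guarantee a smaller factor for all families of qubits.

\medskip
\noindent{\bf ALGORITHM}
\begin{enumerate}
\item For each system $j$, choose $W_j\in SU(n_j)$ which permutes cyclically, up to phases, an orthonormal basis of eigenvectors of its drift.
\item Find controls which reach $W_j$ and $W_j^{1-n_j}X_{f,j}$. Call their durations $a_j$ and $b_j$.
\item Set $T:=\max_j\{(n_j-1)a_j+b_j\}$ and $s_j:=\big(T-(n_j-1)a_j-b_j\big)/n_j$.
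\item On system $j$, perform $W_j^{1-n_j}X_{f,j}$. Then let the system drift for $n_j$ periods of length $s_j$, performing $W_j$ between consecutive periods. All the systems reach their final conditions at time $T$.
\end{enumerate}

\section*{Appendix: Proof of Lemma \ref{zeta}}

The irreducible representations of $SU(n)$ are indexed by positive integers $q_1,\ldots,q_{n-1}$, the trivial one corresponding to $q_1=\cdots=q_{n-1}=1$. As in \cite{GLM}, we combine Weyl's dimension formula with the inequality between the arithmetic and geometric means:
\[
d_\rho=\prod_{1\leq i<j\leq n}\frac{q_i+\cdots+q_{j-1}}{j-i}\ \geq\ \prod_{l=1}^{n-1}q_l^{\,\nu_l},\qquad \nu_l:=\sum_{i\leq l<j}\frac1{j-i}.
\]
We have $\nu_l=\nu_{n-l}$. With $\zeta$ the Riemann zeta function, summation over the $q_l$ gives
\begin{equation}\label{product}
1+Z_n(s)\leq\prod_{1\leq l\leq n/2}\zeta(s\nu_l)^2,
\end{equation}
whenever all the numbers $s\nu_l$ exceed $1$. For $l\leq n/2$, counting the pairs with $j-i=r$ gives
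\[
\nu_l=\sum_{r=1}^{n-1}\frac{\min\{r,l,n-r\}}r .
\]
In this range, therefore, $\nu_l$ is nondecreasing in $l$ and $\nu_l\geq l$. If $h_r:=1+\frac12+\cdots+\frac1r$, then $\nu_1=h_{n-1}$ and $\nu_2=h_{n-1}+h_{n-2}-1$.

\subsection*{1. $Z_n(3/2)<1$ for $n\geq8$}

Here $\nu_1\geq h_7>5/2$ and $\nu_2\geq h_7+h_6-1>4$. Hence $\nu_l\geq\max\{4,l\}$ for $2\leq l\leq n/2$. We use $\zeta(5/2)<1.35$, $\zeta(4)<1.09$, and
\[
\prod_{l\geq5}\zeta(l)\leq\exp\sum_{l\geq5}\big(\zeta(l)-1\big)=\exp\sum_{q\geq2}\frac1{q^4(q-1)}<e^{0.072}<1.08 .
\]
By (\ref{product}),
\[
1+Z_n(1)<\big(1.35\cdot1.09^3\cdot1.08\big)^2<3.6 .
\]
Every nontrivial irreducible representation of $SU(n)$ has dimension at least $n$. Thus $Z_n(3/2)\leq n^{-1/2}Z_n(1)<2.6/\sqrt8<1$.

\subsection*{2. $Z_n(s)\to0$ for $s>0$}

For $n$ so large that $sh_{n-1}\geq2$, (\ref{product}) gives
\[
\log\big(1+Z_n(s)\big)\leq2\sum_{l\geq1}\Big(\zeta\big(s\max\{h_{n-1},l\}\big)-1\Big).
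\]
Each term tends to zero as $n\to\infty$. The $l$-th term is at most $\zeta(\max\{2,sl\})-1$, which is summable in $l$. The claim follows by dominated convergence.

\subsection*{3. $Z_n(s)\leq2^{4-s}$ for $s\geq2$}

From (\ref{product}) and $\nu_l\geq l$,
\[
\log\big(1+Z_n(2)\big)\leq2\sum_{l\geq1}\big(\zeta(2l)-1\big)=2\sum_{q\geq2}\frac1{q^2-1}=\frac32 .
\]
So $Z_n(2)<4$. Since $d_\rho\geq2$ for nontrivial $\rho$, we obtain $Z_n(s)\leq2^{2-s}Z_n(2)\leq2^{4-s}$.

\begin{thebibliography}{99}

\bibitem{AC} A. Agrachev and T. Chambrion, An estimation of the controllability time for single-input systems on compact Lie groups, \emph{ESAIM Control Optim. Calc. Var.} 12 (2006), 409--441.

\bibitem{AS} A. Agrachev and Yu. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.

\bibitem{AD1} F. Albertini and D. D'Alessandro, Minimum time optimal synthesis for two level quantum systems, \emph{J. Math. Phys.} 56 (2015), 012106.

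\bibitem{AD2} F. Albertini and D. D'Alessandro, Time optimal simultaneous control of two level quantum systems, \emph{Automatica} 74 (2016), 55--62. Numbering refers to arXiv:1510.07091.

\bibitem{Bott} R. Bott, On the iteration of closed geodesics and the Sturm intersection theory, \emph{Comm. Pure Appl. Math.} 9 (1956), 171--206.

\bibitem{CM} T. Chambrion and C. Mendico, Vanishing control times for single-input bilinear quantum systems under rapid drift spectral growth, arXiv:2611.12502.

\bibitem{EKLM} D. Ellis, G. Kindler, N. Lifshitz and D. Minzer, Product mixing in compact Lie groups, arXiv:2401.15456.

\bibitem{Gow} W. T. Gowers, Quasirandom groups, \emph{Combin. Probab. Comput.} 17 (2008), 363--387.

\bibitem{GLM} R. Guralnick, M. Larsen and C. Manack, Low degree representations of simple Lie groups, \emph{Proc. Amer. Math. Soc.} 140 (2012), 1823--1834.

\bibitem{Hahn} E. L. Hahn, Spin echoes, \emph{Phys. Rev.} 80 (1950), 580--594.

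\bibitem{Ji} Y. Ji, J. Bian, M. Jiang, D. D'Alessandro and X. Peng, Time-optimal control of independent spin-1/2 systems under simultaneous control, arXiv:1810.07905.

\bibitem{JLB} M. T. Johnsson, L. van Luijk and D. Burgarth, Exact and lower bounds for the quantum speed limit in finite dimensional systems, arXiv:2304.06617.

\bibitem{Jouan} P. Jouan, Finite time and exact time controllability on compact manifolds, arXiv:1004.5224.

\bibitem{JS} V. Jurdjevic and H. J. Sussmann, Control systems on Lie groups, \emph{J. Differential Equations} 12 (1972), 313--329.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{NP} N. Nikolov and L. Pyber, Product decompositions of quasirandom groups and a Jordan type theorem, \emph{J. Eur. Math. Soc.} 13 (2011), 1063--1077.

\bibitem{Rom} R. Romano, Geometric analysis of minimum time trajectories for a two-level quantum system, arXiv:1410.4906.

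\bibitem{RD} R. Romano and D. D'Alessandro, Minimum time control of a pair of two-level quantum systems with opposite drifts, arXiv:1504.07219.

\bibitem{SJ} H. J. Sussmann and V. Jurdjevic, Controllability of nonlinear systems, \emph{J. Differential Equations} 12 (1972), 95--116.

\bibitem{VKL} L. Viola, E. Knill and S. Lloyd, Dynamical decoupling of open quantum systems, \emph{Phys. Rev. Lett.} 82 (1999), 2417--2421.

\end{thebibliography}

\end{document}
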